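\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\alph*),leftmargin=0.7cm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\comp}{\mathfrak m_\epsilon}
\newcommand{\clip}{\operatorname{clip}}

\title{On the Optimal Complexity of Nonconvex Finite Sums of Lower-Bounded $(L_0,L_1)$-Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the incremental first-order oracle (IFO) complexity of finding an $\epsilon$-stationary point of an average of $n\ge2$ nonconvex functions, each $(L_0,L_1)$-smooth and bounded below. No bound on the gradient variance is assumed. Let $\Delta$ bound the initial gap of the average, let $\Lambda\ge\Delta$ bound the mean initial gap of the components, and let $L\asymp L_0+L_1^2\Lambda$ and $B=L\Lambda\epsilon^{-2}$. For $\epsilon\le c\min\{\sqrt{L\Delta},L_1\Lambda\}$, the dimension-free complexity for randomized algorithms is
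\[
\Theta\left(n+\sqrt{\min\{n,B\}}\,\frac{L\Delta}{\epsilon^2}+\frac{nL_1\Delta}{\epsilon\log(2+n/B)}\right),
\]
where $c$ and the hidden constants are numerical. Thus variance reduction gains only a logarithm on the term $nL_1\Delta/\epsilon$, and the classical rate $n+\sqrt n\epsilon^{-2}$ is unattainable. The optimal method splits each gradient by clipping and samples the excess adaptively. We also obtain the tight dependence on $n$ and small $\epsilon$ when the curvature of each component is at most $\ell(\|\nabla f_i\|)$, for every positive nondecreasing $\ell$ such that $\ell(s)/s^\alpha$ is nonincreasing for some $\alpha<1$. For $\ell(s)=L_0+L_1s^\alpha$ with $\alpha\in(0,1]$ and fixed positive parameters, the complexity has the same order as for lower-bounded smooth components exactly when $\alpha\le1/2$, and the classical rate is attainable exactly when $\alpha\le2/3$.
\end{abstract}

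\section{Introduction}

The curvature of a training loss often grows with its gradient \citep{zhang20}, and a training objective is an average of many such losses. We therefore consider the nonconvex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where each $f_i$ is $(L_0,L_1)$-smooth. For $C^2$ functions this means $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|$. We ask how many calls to an incremental first-order oracle (IFO), which evaluates one component, are needed to find $\hat x$ with $\E\|\nabla f(\hat x)\|\le\epsilon$.

Let $\Delta$ bound $f(0)-\inf f$. For $L_1=0$, the answer is $\Theta(n+\sqrt nL_0\Delta\epsilon^{-2})$ \citep{fang18,peng26}. For $n=1$, \citet{liang26} proved that it is $\Theta(L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1})$. They also showed that no finite dimension-free bound exists once $n\ge2$ and $L_1>0$. Their counterexample has components that are unbounded below, whereas the usual losses in learning are nonnegative. This suggests the condition
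\begin{equation}\label{eq:gaps}
f(0)-\inf f\le\Delta\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\big(f_i(0)-\inf f_i\big)\le\Lambda,
\end{equation}
where $\Lambda\ge\Delta>0$. Nonnegative losses satisfy it with $\Delta=\Lambda=f(0)$. Conditions of this kind are widely used in place of variance bounds \citep{khaled23,khirirat24,demidovich24,rudomanov26}. Under (\ref{eq:gaps}) alone, the best nonconvex guarantee we know for $L_1>0$ is the full-batch rate $\cO(n\epsilon^{-2})$. The variance-reduced methods of \citet{reisizadeh23} and \citet{chen23} need further assumptions that tie the components to the full gradient.

In this paper, we find the optimal complexity under (\ref{eq:gaps}). Let $L\asymp L_0+L_1^2\Lambda$ and $B=L\Lambda\epsilon^{-2}$. For all $n\ge2$ and $\epsilon\le c\min\{\sqrt{L\Delta},L_1\Lambda\}$, it equals
\begin{equation}\label{eq:main}
\Theta\left(n+\sqrt{\min\{n,B\}}\,\frac{L\Delta}{\epsilon^2}+\frac{nL_1\Delta}{\epsilon\log(2+n/B)}\right)
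\end{equation}
up to numerical constants, for randomized algorithms and unrestricted dimension. For example, take $n=\epsilon^{-4}$ and fix the other parameters. The complexity is then $\epsilon^{-5}/\log(1/\epsilon)$, compared with $\epsilon^{-6}$ for full-batch methods and $\epsilon^{-4}$ for the classical variance-reduced rate.

The last term of (\ref{eq:main}) has a simple cause. A few components can grow exponentially along the path while the average stays unchanged, and they can carry all the information about the next descent direction. The algorithm must search the data for them repeatedly, and the logarithm measures the distance they need in order to grow. Our upper bound uses clipping to decompose the gradients, so that these large components are tracked separately from the others.

The same construction and algorithm apply to general curvature growth that is at most a power $\alpha<1$ of the gradient norm. There they give the tight dependence on $n$ and $\epsilon$, with transitions at the growth rates of cubic and quartic losses.

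\paragraph{Paper Organization}
Section~\ref{sec:pre} defines the problem. Section~\ref{sec:con} builds the hard instance, and Section~\ref{sec:low} derives the lower bound. Section~\ref{sec:up} presents the matching algorithm and discusses related work. Section~\ref{sec:sub} treats sublinear curvature growth, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We use Euclidean and spectral norms and write $[n]=\{1,\dots,n\}$. The map $\clip_\tau$ is the projection onto the ball of radius $\tau$ about the origin. We set $v/\|v\|=0$ when $v=0$.

\subsection{Problem Setting}

\paragraph{The function class}
A \emph{growth function} is a continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$ such that $\ell(s)/s$ is positive and nonincreasing for $s>0$. In the spirit of \citet{li23}, we call $h$ \emph{$\ell$-smooth} if $\nabla h$ is locally Lipschitz and
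\[
\limsup_{y\to x}\frac{\|\nabla h(y)-\nabla h(x)\|}{\|y-x\|}\le\ell(\|\nabla h(x)\|)\qquad\text{for all }x.
\]
The case $\ell(s)=L_0+L_1s$ is $(L_0,L_1)$-smoothness. By Gr\"onwall's inequality, it agrees with the definition of \citet{liang26} up to a factor $2$ in $L_0$ and $L_1$.

The class $\mathcal F_n(\ell,\Delta,\Lambda)$ consists of all $n$-tuples of $\ell$-smooth functions, in any dimension, that satisfy (\ref{eq:gaps}). Since $s^2/\ell(s)$ increases strictly from $0$ to $\infty$, we can define $G>0$, $L$, $B$ and $T$ by
\begin{equation}\label{eq:GL}
G^2=\Lambda\ell(G),\qquad L=\ell(G),\qquad B=\frac{L\Lambda}{\epsilon^2}=\frac{G^2}{\epsilon^2},\qquad T=\frac{L\Delta}{\epsilon^2}\le B.
\end{equation}
For $\ell(s)=L_0+L_1s$ we have $L=L_0+L_1\sqrt{L\Lambda}$, which gives
\begin{equation}\label{eq:L}
L_0+L_1^2\Lambda\le L\le2L_0+L_1^2\Lambda.
\end{equation}

\paragraph{The oracle and the algorithm class}
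An IFO call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm knows $n,\ell,\Delta,\Lambda,\epsilon$. Its calls and its output $\hat x$ are arbitrary measurable functions of a random seed and the previous answers. Our algorithm uses only the gradients.

\paragraph{Complexity measures}
We denote by $\comp$ the least $Q$ such that some algorithm with at most $Q$ calls achieves $\E\|\nabla f(\hat x)\|\le\epsilon$ on every member of $\mathcal F_n(\ell,\Delta,\Lambda)$.

\section{Construction for the Hard Finite Sum}\label{sec:con}

Fix integers $N,m,g,D\ge1$. The instance has $m$ groups of $g$ components, indexed by $i=(k,a)\in[m]\times[g]$. Its variable is $x=(x_0,\dots,x_N)$, with one block $x_j\in\R^{mD}$ for each \emph{stage} $j$.

Independently for each stage $j$ and group $k$, we draw a \emph{share} $v_{j,k}\in\R^{mD}$ and an \emph{owner} $\pi_{j,k}\sim\mathrm{Unif}([g])$. The share has independent uniform entries $\pm D^{-1/2}$ on the $k$th set of $D$ coordinates and is zero elsewhere. With the soft projection $\rho(v)=v/\sqrt{1+\|v\|^2}$ of \citet{carmon20}, we let
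\[
y_{j,k}=\langle v_{j,k},\rho(x_j)\rangle\qquad\text{and}\qquad y_j=\frac1{\sqrt m}\sum_{k=1}^my_{j,k}.
\]
Both quantities lie in $(-1,1)$.

Let $S$ be the $C^2$ step function that equals $0$ for $t\le0$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ for $t\ge1$. It satisfies $0\le S'\le15/8$. We use three gates that open one after another:
\[
\zeta(t)=S(10t-2),\qquad\chi(t)=S(10t-3),\qquad\psi(t)=S(10t-4).
\]
The objective is the chain
\[
F(x)=\frac12\|x\|^2-(1+y_0)-\sum_{j=1}^N\psi(y_{j-1})(1+y_j)+2(N+1)+3\sqrt m.
\]
To divide it among the components, we define for $j\in[N]$
\[
\Theta_j=\chi(y_{j-1})\bigg(1-S\Big(\sum_{l=j}^N\zeta(y_l)^2\Big)\bigg),\qquad
P_{j,k}=\sqrt m\big(2-\psi(y_{j-1})y_{j,k}\big),\qquad P_j=\frac1m\sum_{k=1}^mP_{j,k}.
\]
A \emph{ramp} is a $C^2$ function $E:[0,1]\to[0,1]$ with $E(0)=0$ and $E(1)=1$. We write $\hat E=E+|E'|+|E''|$. Given a ramp, the components are $h_i=W+\Phi_i$, where
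\begin{equation}\label{eq:components}
W=F-\sum_{j=1}^NE(\Theta_j)P_j\qquad\text{and}\qquad\Phi_{(k,a)}=g\sum_{j=1}^N\mathbf 1\{\pi_{j,k}=a\}E(\Theta_j)P_{j,k}.
\end{equation}
As stage $j$ opens, its $m$ owners rise to a height of order $A:=g\sqrt m$. The common part $W$ drops to compensate.

\begin{lemma}\label{lem:chain}
There are numerical constants $c_0\in(0,1]$ and $C_0\ge1$ such that every realization has the following properties.
\begin{enumerate}
\item The functions $W$ and $\Phi_i$ are nonnegative, and the mean of the $h_i$ is $F$. Moreover, $F(0)\le3N+3\sqrt m$ and $F(0)-\inf F\le3N$.
\item If $y_N\le1/2$, then $\|\nabla F(x)\|\ge c_0$.
\item We have $\|\nabla^2W\|\le C_0\sqrt m\max\hat E$. At each point, either $\Phi_i$ vanishes together with its gradient and Hessian, or some $t\in[0,1]$ satisfies
\[
AE(t)\le\Phi_i\le3AE(t)\qquad\text{and}\qquad\|\nabla\Phi_i\|+\|\nabla^2\Phi_i\|\le C_0A\hat E(t).
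\]
\item Let $J\in[N]$ and $\mathcal U_J=\{x:y_l<1/5\text{ for all }l\ge J\}$. On this open set, $W$ and $\Phi_{(k,a)}$ are given by formulas that use only the data of the stages $j<J$, the bit $\mathbf 1\{\pi_{J,k}=a\}$, and the share $v_{J,k}$ if this bit is $1$.
\end{enumerate}
\end{lemma}

With an exponential ramp, the curvature of $h_i$ is controlled by its value. The next lemma converts this into control by the gradient, at the cost of one variable and twice as many components.

\begin{lemma}\label{lem:lift}
Let $\mu\ge0$ and $\lambda>0$, and let $h\ge0$ be a $C^2$ function with $\|\nabla^2h\|\le\mu+\lambda^2h$. Then the functions
\[
h^\pm(x,z)=e^{\pm\lambda z}h(x)+\frac\mu{\lambda^2}\big(e^{\pm\lambda z}-1\mp\lambda z\big)
\]
are nonnegative and $(2\mu,2\lambda)$-smooth. If every member of a family with mean $\bar h$ is lifted in this way, the new mean $f$ satisfies $f(x,0)=\bar h(x)$, $f(x,z)\ge\bar h(x)$ and $\|\nabla f(x,z)\|\ge\|\nabla\bar h(x)\|$.
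\end{lemma}

\section{The Lower Complexity Bound}\label{sec:low}

To pass a stage, an algorithm must find a constant fraction of its owners. This costs a constant fraction of a pass over the data.

\begin{lemma}\label{lem:hard}
Let $D$ be large enough in terms of $N,m,g$. Every randomized algorithm that makes at most $Nmg/1600$ calls to (\ref{eq:components}) has $\|\nabla F(\hat x)\|\ge c_0$ with probability at least $1/2$. This holds even if a call at $(i,x)$ returns the values and gradients of $W$ and $\Phi_i$ separately.
\end{lemma}

Two scalings of this instance, together with two elementary examples, give the lower bound.

\begin{theorem}\label{thm:low}
There is a numerical constant $C$ such that, for $\ell(s)=L_0+L_1s$, $n\ge2$ and $T\ge C$,
\begin{equation}\label{eq:low1}
\comp=\Omega\Big(\min\{n,B\}+\sqrt{\min\{n,B\}}\,T\Big).
\end{equation}
If in addition $L_1\Lambda\ge120\epsilon$, then
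\begin{equation}\label{eq:low2}
\comp=\Omega\left(n+\frac{nL_1\Delta}{\epsilon\log(2+n/B)}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:low} relates to earlier results as follows.
\begin{itemize}[leftmargin=0.7cm]
\item For $L_1=0$ and $\Lambda\to\infty$, it recovers the bound $\Omega(n+\sqrt nL_0\Delta\epsilon^{-2})$ of \citet{peng26}.
\item For $L_1>0$ and $\Lambda\to\infty$, it recovers the impossibility result of \citet{liang26} and shows how fast the complexity diverges.
\item For $n=2$ and $\Lambda=\Delta$, it gives $\Omega(L_1^2\Delta^2\epsilon^{-2})$. A second component therefore squares the $L_1$ term of the single-function complexity.
\end{itemize}

The construction also shows that the sampling must adapt to the data.

\begin{corollary}\label{cor:obl}
Let $\ell(s)=L_0+L_1s$, $n\ge2$ and $L_1^2\Lambda\Delta\ge C\epsilon^2$, where $C$ is a large numerical constant. An algorithm whose sequence of indices does not depend on the oracle answers needs $\Omega(nL_1^2\Lambda\Delta\epsilon^{-2})$ calls in the worst case.
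\end{corollary}

When $L_1^2\Lambda\ge L_0$, this is the cost of full-batch normalized gradient descent. In that regime, SPIDER with uniform sampling gains nothing in the worst case, whatever stepsizes or clipping it uses.

\section{Sharp Analysis for IFO Methods}\label{sec:up}

\subsection{Variance Reduction with Split Gradients}

Let $\ell$ be any growth function. We put $\tau_k=2^kG$ and choose a threshold $\tau=\tau_K$ for an integer $K\ge0$. Each gradient is the sum of $K+1$ \emph{shells} and an \emph{excess}:
\[
c_i^0=\clip_{\tau_0}\nabla f_i,\qquad c_i^k=\clip_{\tau_k}\nabla f_i-\clip_{\tau_{k-1}}\nabla f_i\quad(k\in[K]),\qquad r_i=\nabla f_i-\clip_\tau\nabla f_i.
\]
The shells are globally Lipschitz. Algorithm~\ref{alg} tracks them by recursive momentum \citep{cutkosky19}, with one shared uniform batch and a separate momentum parameter for each shell. It tracks the excess by the estimator of \citet{nguyen17} and \citet{fang18}, with sampling weights that are renewed in a full pass after every distance $R$.

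We define
\[
\lambda=\frac{\ell(\tau)}\tau,\qquad\Gamma(\tau)=\max_{G\le s\le\tau}\frac{\ell(s)^2}s,\qquad R=\frac1\lambda\log\Bigg(1+\sqrt{\frac{n\epsilon^2}{\Lambda\ell(\tau)}}\Bigg).
\]
With $C_*=2^{21}$, the parameters are
\begin{gather*}
\eta=\frac\epsilon{108L},\qquad M=\Big\lceil\frac{2\Delta}{\eta\epsilon}\Big\rceil,\qquad q=\Big\lceil\frac R\eta\Big\rceil,\qquad\beta_k=\frac{\eta\ell(\tau_k)}{\tau_k},\\
b_0=\Big\lceil\frac{C_*\Lambda\ell(\tau)}{\epsilon^2}\Big\rceil,\qquad b_1=\Big\lceil\frac{C_*\eta\Lambda\Gamma(\tau)}{\epsilon^2}\Big\rceil,\qquad b_2=\Big\lceil\frac{C_*n\eta}R\Big\rceil.
\end{gather*}

\begin{algorithm}[ht]
\caption{Split Variance Reduction}\label{alg}
\begin{algorithmic}
\STATE Set $x_0=0$. All batches consist of fresh i.i.d.\ indices.
\FOR{$t=0$ {\bf to} $M-1$}
\IF{$t=0$}
\STATE Draw a uniform batch $\mathcal S$ of size $b_0$ and set $a_0^k=\frac1{b_0}\sum_{i\in\mathcal S}c_i^k(x_0)$ for all $k$
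\ELSE
\STATE Draw a uniform batch $\mathcal S$ of size $b_1$ and set, for all $k$,
\STATE \quad$a_t^k=(1-\beta_k)a_{t-1}^k+\frac1{b_1}\sum_{i\in\mathcal S}\big(c_i^k(x_t)-(1-\beta_k)c_i^k(x_{t-1})\big)$
\ENDIF
\IF{$q$ divides $t$}
\STATE Set $u_t=\frac1n\sum_{i=1}^nr_i(x_t)$ and $p_i\propto\max\{\tau,\|\nabla f_i(x_t)\|\}$
\ELSE
\STATE Draw a batch $\mathcal S'$ of size $b_2$ from $p$ and set $u_t=u_{t-1}+\frac1{b_2}\sum_{i\in\mathcal S'}\frac{r_i(x_t)-r_i(x_{t-1})}{np_i}$
\ENDIF
\STATE $v_t=u_t+\sum_{k=0}^Ka_t^k$, \quad$x_{t+1}=x_t-\eta v_t/\|v_t\|$
\ENDFOR
\STATE {\bf Output:} $\hat x\sim\mathrm{Unif}(\{x_0,\dots,x_{M-1}\})$
\end{algorithmic}
\end{algorithm}

We also use two variants that omit one of the estimators. The \emph{truncated} variant sets $u_t=0$. The \emph{unsplit} variant takes $\tau=G$, $a_t^0=0$ and $r_i=\nabla f_i$.

\subsection{The Optimal Upper Complexity Bound}

\begin{theorem}\label{thm:up}
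Let $\ell$ be a growth function and $T\ge1$. Each of the following methods achieves $\E\|\nabla f(\hat x)\|\le\epsilon$ on $\mathcal F_n(\ell,\Delta,\Lambda)$. The hidden constants are numerical.
\begin{enumerate}
\item Algorithm~\ref{alg}, for any $K\ge0$, with a number of calls at most
\begin{equation}\label{eq:up}
\cO\left(\frac{\Lambda\ell(\tau)}{\epsilon^2}+\frac{\Lambda\Delta\Gamma(\tau)}{\epsilon^3}+n+\frac{n\Delta}{\epsilon R}\right).
\end{equation}
\item The truncated variant, if $\lambda\Lambda\le\epsilon/144$, with only the first two terms of (\ref{eq:up}).
\item The unsplit variant, if $n\le B$, with $\cO(n+\sqrt nT)$ calls.
\end{enumerate}
\end{theorem}

For $(L_0,L_1)$-smooth components, the threshold $\tau\asymp\max\{G,L_0/L_1\}$ matches Theorem~\ref{thm:low}.

\begin{theorem}\label{thm:main}
Let $\ell(s)=L_0+L_1s$, $n\ge2$ and $T\ge C$, where $C$ is a large numerical constant. The following hold up to numerical constants.
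\begin{enumerate}
\item If $L_1\Lambda\ge120\epsilon$, then $\comp$ is given by (\ref{eq:main}).
\item If $L_1\Lambda\le\epsilon/288$, then $\comp=\Theta\big(\min\{n,B\}+\sqrt{\min\{n,B\}}\,T\big)$.
\end{enumerate}
In the remaining window, the expression in (a) is an upper bound and the one in (b) is a lower bound.
\end{theorem}

Part (b) includes lower-bounded $L_0$-smooth components, for which the complexity stops growing at $n=B$.

\begin{remark}
Part (a) also holds under loss-dependent smoothness \citep{alimisis25}, that is, for $C^2$ components with $f_i\ge0$, $\|\nabla^2f_i\|\le L_0+L_1^2f_i$, $f(0)\le\Lambda$ and $f(0)-\inf f\le\Delta$. For the upper bound, Lemma~\ref{lem:lift} reduces this class to $2n$ components that are $(2L_0,2L_1)$-smooth. For the lower bound, the instances in Appendix~\ref{app:low} belong to this class before they are lifted.
\end{remark}

\subsection{Related Work}

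Table~\ref{tab} compares our result with earlier bounds. The full-batch entry follows from Theorem~1 of \citet{khirirat24} without compression and with a tuned stepsize. \citet{reisizadeh23} assume that the mean-squared smoothness constant is at most $L_0+L_1\|\nabla f\|$. \citet{chen23} assume a variance bound, and \citet{demidovich24} assume that $f$ itself is generalized smooth. None of these conditions follows from ours.

\begin{table}[ht]
\centering
\caption{IFO complexity for nonconvex finite sums and sufficiently small $\epsilon$.}\label{tab}
\medskip
\resizebox{\linewidth}{!}{\begin{tabular}{lll}
\toprule
Reference & Complexity & Setting\\\midrule
\citet{fang18,peng26} & $\Theta(n+\sqrt nL_0\Delta\epsilon^{-2})$ & $L_1=0$, $\Lambda=\infty$\\
\citet{reisizadeh23} & $\cO(n+\sqrt n\epsilon^{-2})$ & smoothness tied to $\|\nabla f\|$\\
\citet{liang26} & $\Theta(L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1})$ & $n=1$\\
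\citet{liang26} & $\infty$ & $n\ge2$, $L_1>0$, $\Lambda=\infty$\\
\citet{khirirat24} & $\cO(nL\Delta\epsilon^{-2})$ & $\Lambda<\infty$\\\midrule
Theorem~\ref{thm:main}(a) & $\Theta\big(n+\sqrt{\min\{n,B\}}\frac{L\Delta}{\epsilon^2}+\frac{nL_1\Delta}{\epsilon\log(2+n/B)}\big)$ & $n\ge2$, $L_1>0$, $\Lambda<\infty$\\
\bottomrule
\end{tabular}}
\end{table}

The closest work is that of \citet{rudomanov26}, who determine the complexity of \emph{convex} sums of lower-bounded $(L_0,L_1)$-smooth functions up to logarithmic factors. They already sample components according to their local smoothness. Their lower bounds use pairs of exponential components and links hidden in random components.

Our construction draws on three further sources. The gated chain with blockwise soft projection, and the idea of spreading one hidden direction over many components, follow \citet{peng26}. The mask $\Theta_j$ is modeled on those of \citet{arjevani23} and \citet{liang26}. Lemma~\ref{lem:lift} is a lower-bounded version of the device of \citet{liang26}, who add linear terms in an extra variable that cancel in the average. The main new ingredients are the compensated ramp, which activates new owners in every stage within a fixed loss budget, and the splitting of gradients in Algorithm~\ref{alg}.

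\section{On Hardness of Sublinear Curvature Growth}\label{sec:sub}

The curvature of a polynomial loss grows more slowly than its gradient. For instance, $|t|^r$ with $r>2$ has growth exponent $\alpha=(r-2)/(r-1)$. Our algorithm is optimal in this range too.

\begin{theorem}\label{thm:sub}
Let $\ell$ be a growth function such that $\ell(0)>0$ and $\ell(s)/s^\alpha$ is nonincreasing for some $\alpha\in(0,1)$. Let $n\ge2$ and $T\ge C$. If $n\le B$, then $\comp=\Theta(\sqrt nT)$. If $n\ge B$, then
\[
\comp=\Theta\left(\frac{\Lambda\Delta}{\epsilon^3}\max_{G\le s\le\tau_*}\frac{\ell(s)^2}s\right),\qquad\text{where}\quad\tau_*=\max\big\{s\ge G:\ \epsilon s\le\Lambda\ell(s)\le n\epsilon^2\big\}.
\]
Here $C$ and the hidden constants depend only on $\alpha$, $\Lambda/\Delta$ and $L/\ell(0)$.
\end{theorem}

Consider $\ell(s)=L_0+L_1s^\alpha$ with $\alpha\in(0,1]$, fixed $L_0,L_1,\Delta,\Lambda>0$ and small $\epsilon$. Theorems~\ref{thm:main} and~\ref{thm:sub} give $\comp\asymp\sqrt n\epsilon^{-2}$ for $2\le n\le\epsilon^{-2}$. For $n\ge\epsilon^{-2}$ they give
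\[
\comp\asymp\begin{cases}
\epsilon^{-3},&0<\alpha\le1/2,\\[2pt]
\epsilon^{-3}\min\{n\epsilon^2,\epsilon^{-\alpha/(1-\alpha)}\}^{2-1/\alpha},&1/2<\alpha<1,\\[2pt]
n+n\epsilon^{-1}/\log(2+n\epsilon^2),&\alpha=1.
\end{cases}
\]
Up to the cubic exponent $\alpha=1/2$, the rate is that of lower-bounded smooth components. Up to the quartic exponent $\alpha=2/3$, it is still $\cO(n+\sqrt n\epsilon^{-2})$. For larger $\alpha$, this bound fails polynomially at $n=\epsilon^{-4}$.

\section{Conclusion}\label{sec:end}

We have determined the IFO complexity of nonconvex sums of lower-bounded $(L_0,L_1)$-smooth functions for $\epsilon^2\le cL\Delta$, outside a constant-factor window around $\epsilon=L_1\Lambda$. We have also found the tight dependence on $n$ and $\epsilon$ under polynomially sublinear curvature growth. The lower bounds use high dimension. The algorithm needs the problem parameters and stores $n$ scalar weights, and it would be useful to know whether either requirement can be removed.

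\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system (Claude).

\appendix

\section{The Proofs for Results in Section~\ref{sec:con}}

\subsection{The Proof of Lemma~\ref{lem:chain}}
\begin{proof}
If $\Theta_j\ne0$, then $\zeta(y_l)<1$ and hence $\chi(y_l)=0$ for all $l\ge j$. Thus at most one $\Theta_j$ is nonzero at any point. If $\Theta_j=0$, one of its two factors is zero, and that factor evaluates $S$ outside $(0,1)$, where $S'=S''=0$. In this case $\Theta_j$ and $E(\Theta_j)$ vanish together with their gradients and Hessians. So at each point, at most one index $j$ contributes to the sums in (\ref{eq:components}) and to their first two derivatives.

\paragraph{The proof of statement (a).}
We have $F\ge3\sqrt m$ and $F(0)=2N+1+3\sqrt m$. Since $\sqrt m\le P_{j,k}\le3\sqrt m$, both $W$ and $\Phi_i$ are nonnegative. Each group has one owner per stage, so the mean of the $\Phi_i$ is $\sum_jE(\Theta_j)P_j=F-W$.

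\paragraph{The proof of statement (b).}
Let $j$ be the smallest index with $y_j\le1/2$. Put $v=x_j$, $u=m^{-1/2}\sum_kv_{j,k}$ and $\gamma=(1+\|v\|^2)^{-1/2}$, and note that $\|u\|=1$. Since $j=0$ or $\psi(y_{j-1})=1$,
\[
\nabla_{x_j}F=v-\xi\big(\gamma u-\gamma^3\langle u,v\rangle v\big),
\]
where $\xi=1+\psi'(y_j)(1+y_{j+1})$ if $j<N$ and $\xi=1$ if $j=N$. In both cases $\xi\in[1,40]$.

Suppose the right side is zero for some $\xi\in[1,40]$ and some $v$ with $\gamma\langle u,v\rangle\le1/2$. Then $v=tu$ for a scalar $t$, and $t=\xi\gamma^3$. This means $t>0$ and $t(1+t^2)^{3/2}=\xi\ge1$. However, $\gamma t\le1/2$ gives $t^2\le1/3$ and $t(1+t^2)^{3/2}\le8/9$, a contradiction.

By rotational invariance, we may take $u=(1,0)$ and $v\in\R^2$. The norm of the right side is then continuous and positive on a fixed closed set of pairs $(\xi,v)$, and it is at least $\|v\|-40$. By compactness, it is bounded below by a numerical constant $c_0>0$.

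\paragraph{The proof of statement (c).}
For a unit vector $u$, the function $v\mapsto\langle u,\rho(v)\rangle$ has gradient norm at most $1$. Its Hessian is $-\gamma^3(uv^\top+vu^\top+\langle u,v\rangle I)+3\gamma^5\langle u,v\rangle vv^\top$, which has norm at most $6$. The $y_j$ depend on disjoint blocks, so every $C^2$ function $\Psi(y_0,\dots,y_N)$ satisfies
\[
\|\nabla_x\Psi\|\le\|\nabla_y\Psi\|\qquad\text{and}\qquad\|\nabla_x^2\Psi\|\le\|\nabla_y^2\Psi\|+6\|\nabla_y\Psi\|_\infty.
\]
As a function of $y$, the chain in $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Hence $\|\nabla^2F\|=\cO(1)$.

The sum $Z=\sum_{l\ge j}\zeta(y_l)^2$ has $\|\nabla_yZ\|^2=\cO(Z)$ and a bounded diagonal Hessian. Since $S'(Z)=S''(Z)=0$ for $Z\ge1$, the first two derivatives of $\Theta_j$ are $\cO(1)$. The functions $P_{j,k}$ and $P_j$ and their first two derivatives are $\cO(\sqrt m)$. The claim follows from the product rule, with $t=\Theta_j$ for the one contributing index.

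\paragraph{The proof of statement (d).}
On $\mathcal U_J$, all three gates vanish at $y_l$ for $l\ge J$. Hence the terms with $j>J$ disappear, the terms with $j<J$ involve only stages before $J$, and $\Theta_J=\chi(y_{J-1})$. This proves the claim for $\Phi_{(k,a)}$.

If $\psi(y_{J-1})>0$, then $\Theta_J=1$. Since $P_J=2\sqrt m-\psi(y_{J-1})y_J$, the terms of $W$ with $j=J$ add up to
\[
-\psi(y_{J-1})(1+y_J)-E(\Theta_J)P_J=-\psi(y_{J-1})-2\sqrt m\,E(\chi(y_{J-1})).
\]
This expression does not involve stage $J$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Let $H=h+\mu/\lambda^2$, so that $H\ge0$ and $\|\nabla^2H\|\le\lambda^2H$. Along any line with unit speed, $e^{-\lambda t}(H'+\lambda H)$ is nonincreasing. If it were negative somewhere, $H$ would tend to $-\infty$. Thus $H'\ge-\lambda H$ in every direction, that is, $\|\nabla H\|\le\lambda H$.

Since $h^+=e^{\lambda z}H-\mu(1+\lambda z)/\lambda^2$, we obtain
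\[
\|\nabla^2h^+\|=e^{\lambda z}\left\|\begin{pmatrix}\nabla^2H&\lambda\nabla H\\\lambda\nabla H^\top&\lambda^2H\end{pmatrix}\right\|\le2\lambda^2e^{\lambda z}H=2\mu+2\lambda\,\partial_zh^+\le2\mu+2\lambda\|\nabla h^+\|.
\]
The case of $h^-$ is symmetric, and nonnegativity follows from $e^t\ge1+t$. The new mean is $\cosh(\lambda z)\bar h(x)+\mu(\cosh(\lambda z)-1)/\lambda^2$, which gives the remaining claims.
\end{proof}

\section{The Proofs for Results in Section~\ref{sec:low}}\label{app:low}

\subsection{The Proof of Lemma~\ref{lem:hard}}
\begin{proof}
Let $Q\le Nmg/1600$ be the number of calls. We run the algorithm against a simulator that keeps a current stage $J$. Initially $J=1$ and stage $0$ is revealed.

On a call to $(k,a)$, the simulator reveals whether $\pi_{J,k}=a$. If so, it reveals $v_{J,k}$, and we say that this share is \emph{found}. It then answers with the formulas of Lemma~\ref{lem:chain}(d), whether or not the point lies in $\mathcal U_J$. Once more than $m/100$ shares of stage $J$ are found, it reveals the whole stage and increases $J$. If $J=N+1$, it uses the true oracle.

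\paragraph{The simulation is accurate.}
Consider a query point or the output of the simulated run, at a time when $J\le N$, and let $l\ge J$. The shares of a stage are orthonormal and $\|\rho\|\le1$. By the Cauchy--Schwarz inequality, the found shares contribute at most $1/10$ to $y_l$.

Given the history, the other shares are independent and uniform. Their contribution is a sum of independent signs whose squared coefficients total at most $1/D$. By Hoeffding's inequality, it reaches $1/10$ with probability at most $e^{-D/200}$. We choose $D$ so that $(Nmg+1)Ne^{-D/200}\le1/4$. With probability at least $3/4$, all these points then lie in the current $\mathcal U_J$. On this event, the simulated and true runs coincide by induction on the calls.

\paragraph{The simulation is slow.}
A call is \emph{late} if at least $g/2$ earlier calls went to the same group during the current stage. The owner of an unfound share is uniform among the members not yet tried in this stage. Hence a call that is not late finds a new share with conditional probability at most $2/g$. At most $2Q/g$ pairs of a stage and a group receive a late call, and each pair holds one share. The expected number of found shares is therefore at most $4Q/g$.

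Reaching $J=N+1$ requires more than $Nm/100$ found shares. By Markov's inequality, this has probability at most $400Q/(Nmg)\le1/4$. With probability at least $1/2$, the true output thus has $y_N<1/5$, and Lemma~\ref{lem:chain}(b) applies.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:low}}
\begin{proof}
We first describe three operations on instances.

\paragraph{Padding.}
Given $n'\le n$ components, repeat each of them $\lfloor n/n'\rfloor$ times and add zero functions until there are $n$. This multiplies the mean by a factor in $[1/2,1]$ and preserves (\ref{eq:gaps}). To prove $\comp>Q$, it therefore suffices to give a random instance with at most $n$ components on which $Q$ calls leave an expected gradient norm above $2\epsilon$.

\paragraph{Lifting.}
We call a family of at most $n/2$ functions $h_i\in C^2$ with mean $h$ \emph{admissible} if
\[
h_i\ge0,\qquad\|\nabla^2h_i\|\le\frac{L+L_1^2h_i}8,\qquad h(0)\le\frac\Lambda2,\qquad h(0)-\inf h\le\Delta.
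\]
If $L_1=0$, these functions are already $L_0$-smooth. If $L_1>0$, then (\ref{eq:L}) shows that $h_i+\Lambda/2$ satisfies the hypothesis of Lemma~\ref{lem:lift} with $\mu=L_0/2$ and $\lambda=L_1/2$. The lifted components are $(L_0,L_1)$-smooth and satisfy (\ref{eq:gaps}). A call to one of them can be answered with one call to $h_i$, and the gradient norm of the mean does not decrease. It therefore suffices to construct hard admissible families.

\paragraph{Scaling.}
Let $\hat\epsilon=5\epsilon/c_0$. For $b>0$, we scale (\ref{eq:components}) to $\tilde h_i(x)=\hat\epsilon b\,h_i(x/b)$. Suppose that
\begin{equation}\label{eq:scale}
N=\Big\lfloor\frac\Delta{12\hat\epsilon b}\Big\rfloor\ge1\qquad\text{and}\qquad\sqrt m\le\frac\Lambda{12\hat\epsilon b}.
\end{equation}
Then Lemma~\ref{lem:chain}(a) gives nonnegativity and both conditions on the mean. By Lemma~\ref{lem:hard}, at most $Nmg/1600$ calls leave an expected gradient norm of at least $5\epsilon/2$.

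\medskip
We now treat the four terms. For the first two, let $m=\lfloor\min\{n/2,c_1B\}\rfloor$ with a small numerical $c_1\le1/200$. For large $C$, we have $m\ge1$ and $m=\Theta(\min\{n,B\})$.

\paragraph{The term $\min\{n,B\}$.}
On $\R^m$ with standard basis $e_1,\dots,e_m$, let $h_i(x)=\frac L{16}\|x-r\sigma_ie_i\|^2$ for $i\in[m]$. Here the $\sigma_i$ are independent uniform signs and $r=40\sqrt m\epsilon/L$. We have $h(0)=100m\epsilon^2/L$ and $h(0)-\inf h=100\epsilon^2/L$, so the family is admissible.

After at most $m/2$ calls, at least $m/2$ signs are unseen. For each of them, the corresponding coordinate of $\nabla h(\hat x)=\frac L8(\hat x-r\sigma/m)$ has conditional mean absolute value at least $Lr/(8m)$. Using $\|\cdot\|\ge\|\cdot\|_1/\sqrt m$, we obtain $\E\|\nabla h(\hat x)\|\ge Lr/(16\sqrt m)=5\epsilon/2$.

\paragraph{The term $\sqrt{\min\{n,B\}}\,T$.}
Take $g=1$, $E(t)=t$ and $b=32C_0\hat\epsilon\sqrt m/L$. Lemma~\ref{lem:chain}(c) gives $\|\nabla^2\tilde h_i\|\le4C_0\hat\epsilon\sqrt m/b=L/8$. The second condition in (\ref{eq:scale}) holds if $c_1$ is small. If $N\ge1$, we obtain $\comp=\Omega(Nm)=\Omega(\sqrt mT)$. If $N=0$, then $\sqrt mT=\cO(m)$ and the previous bound suffices. This proves (\ref{eq:low1}).

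\paragraph{The term $n$.}
Assume from now on that $L_1\Lambda\ge120\epsilon$. Let $n'=\lfloor n/2\rfloor$ and $\nu=L_1/3$. Draw a uniform index $i_*\in[n']$ and a uniform sign $\sigma$, and define on $\R$
\[
h_i(x)=\frac L{16}x^2+\mathbf 1\{i=i_*\}\frac{10n'\epsilon}\nu\big(2+\sigma\sin\nu x\big),\qquad i\in[n'].
\]
We have $|h_i''|\le L/8+\nu^2h_i$, $h(0)=60\epsilon/L_1$ and $h(0)-\inf h\le400\epsilon^2/L$. Hence the family is admissible.

At most $n'/2$ calls miss $i_*$ with probability at least $1/2$. On this event, the mean of $|h'(\hat x)|$ over $\sigma$ equals $\max\{L|\hat x|/8,10\epsilon|\cos\nu\hat x|\}$. If $\nu|\hat x|\le1$, the second entry is at least $5\epsilon$. Otherwise the first entry is at least $3L_1\Lambda/8\ge5\epsilon$. Thus $\E|h'(\hat x)|\ge5\epsilon/2$ and $\comp=\Omega(n)$.

\paragraph{The logarithmic term.}
If $n\le B$, then $nL_1\Delta/\epsilon\le\sqrt{nB}L_1\Delta/\epsilon\le\sqrt nT$ by (\ref{eq:L}), and (\ref{eq:low1}) suffices.

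For $n>B$, we use the ramp $E(t)=(e^{\kappa t}-1)/(e^\kappa-1)$ with $\kappa=C_2\log(2+n/B)$, where $C_2\ge1$ is chosen below. It satisfies $\hat E\le3\kappa^2(E+2e^{-\kappa})$. By Lemma~\ref{lem:chain}(c) and $\Phi_i\le h_i$, there is a numerical $C_1\ge1$ with
\[
\|\nabla^2h_i\|\le C_1\kappa^2\big(\sqrt m(1+ge^{-\kappa})+h_i\big).
\]
Set $b=\sqrt{8C_1}\kappa/L_1$ and define $N$ by (\ref{eq:scale}). If $N=0$, the logarithmic term is $\cO(n)$ and we are done. Otherwise take
\[
m=\bigg\lfloor\Big(\frac\Lambda{12\hat\epsilon b}\Big)^2\bigg\rfloor\ge1\qquad\text{and}\qquad g=\Big\lfloor\frac n{2m}\Big\rfloor.
\]
Since $2m\le(L_1\Lambda/\epsilon)^2\le B<n$, we have $g\ge1$ and $n/4\le mg\le n/2$. After scaling,
\[
\|\nabla^2\tilde h_i\|\le\frac{L_1^2}8\Big(\frac\Lambda{12}(1+ge^{-\kappa})+\tilde h_i\Big).
\]
From $m=\Omega\big((L_1\Lambda/(\kappa\epsilon))^2\big)$ we obtain $L_1^2\Lambda ge^{-\kappa}=\cO(L\kappa^2e^{-\kappa}n/B)$, with a constant independent of $C_2$. This is at most $L$ for a large numerical $C_2$. Since also $L_1^2\Lambda\le L$, the family is admissible. Hence $\comp=\Omega(Nn)=\Omega(nL_1\Delta/(\kappa\epsilon))$, which proves (\ref{eq:low2}).
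\end{proof}

\subsection{The Proof of Corollary~\ref{cor:obl}}
\begin{proof}
Apply the second construction above with $L_0=0$ and $m=1$. After lifting, it gives a random pair $h^\pm$ of $(0,L_1)$-smooth functions with $N=\Theta(L_1^2\Lambda\Delta\epsilon^{-2})$. At most $N/1600$ calls to this pair leave a gradient norm of at least $5\epsilon$ with probability at least $1/2$.

Place $\frac n2h^+$ and $\frac n2h^-$ at two distinct uniformly random indices, and put zero functions elsewhere. Multiplication by a constant preserves $(0,L_1)$-smoothness, so this instance belongs to the class. If the $Q$ queried indices do not depend on the answers, the expected number of calls to the pair is $2Q/n$. For $Q\le nN/12800$, this number exceeds $N/1600$ with probability at most $1/4$. Comparing with the algorithm that stops before exceeding this budget, we obtain $\E\|\nabla f(\hat x)\|\ge5\epsilon/4$.
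\end{proof}

\section{The Proofs for Results in Section~\ref{sec:up}}

\subsection{A Technical Lemma}
Write $s_i=\|\nabla f_i\|$, $\delta_i=f_i-\inf f_i$ and $U_i=1+4\delta_i/\Lambda$. Let $U$ be the mean of the $U_i$. Then $U(0)\le5$ and $U(x)-U(0)=4(f(x)-f(0))/\Lambda$.

\begin{lemma}\label{lem:basic}
Let $\tau>0$, $\lambda=\ell(\tau)/\tau$ and $w_i=\max\{\tau,s_i\}$.
\begin{enumerate}
\item The function $\log w_i$ is $\lambda$-Lipschitz. If $\lambda\|x-y\|\le1$, then $\|\nabla f_i(x)-\nabla f_i(y)\|\le2\lambda w_i(x)\|x-y\|$.
\item We have $s_i^2\le4\ell(s_i)\delta_i$. Consequently, $s_i\le4\lambda\delta_i$ wherever $s_i\ge\tau$. If $\tau\ge G$, then $w_i\le\tau U_i$.
\item The map $\clip_\tau\nabla f_i$ is $\ell(\tau)$-Lipschitz, and $\|\clip_\tau\nabla f_i\|^2\le4\ell(\tau)\delta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\ell(s_i)\le\lambda w_i$, we have $|w_i'|\le\lambda w_i$ almost everywhere along any line with unit speed. Integrating gives the first claim and $\|\nabla f_i(x)-\nabla f_i(y)\|\le w_i(x)(e^{\lambda\|x-y\|}-1)$. Now use $e^t-1\le2t$ on $[0,1]$.

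(b) Suppose $s=s_i(x)>0$ and apply (a) with threshold $s$. A step of length $t=s/(2\ell(s))$ along $-\nabla f_i(x)$ lowers $f_i$ by at least $st-\ell(s)t^2=s^2/(4\ell(s))$. This proves the first claim. The second follows from $\ell(s)\le\lambda s$ for $s\ge\tau$, and the third from $\lambda\Lambda\le\tau$ for $\tau\ge G$.

(c) The pointwise Lipschitz constant of $\clip_\tau$ at a vector of norm $s$ is at most $\min\{1,\tau/s\}$, and $\min\{1,\tau/s\}\ell(s)\le\ell(\tau)$. The norm bound follows from (b), because $s^2/\ell(s)$ and $\ell$ are nondecreasing.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:up}}
\begin{proof}
Since $T\ge1$, we have $\epsilon\le G$. Hence $\eta L/G\le1$, $\lambda\eta\le1$, $\beta_k\le1$ and $M\eta\le3\Delta/\epsilon$. Write $\|X\|_2=(\E\|X\|^2)^{1/2}$. Let $e_t=v_t-\nabla f(x_t)=e_t'+e_t''$, where $e_t'$ is the total error in the shells and $e_t''$ is the error in the excess.

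We have $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$. Lemma~\ref{lem:basic}(a) and (b), applied with threshold $G$, then give
\begin{equation}\label{eq:descent}
f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|+\eta^2LU(x_t).
\end{equation}
We prove by induction that $\|U(x_t)\|_2\le9$ for all $t\le M$. This holds for $t=0$. Assume that it holds for all $t\le\bar t$, where $\bar t<M$.

\paragraph{The error in the shells.}
Let $d_{i,0}^k=c_i^k(x_0)$ and $d_{i,j}^k=c_i^k(x_j)-(1-\beta_k)c_i^k(x_{j-1})$ for $j\ge1$. Let $\xi_j^k$ be the batch mean of $d_{i,j}^k$ minus its mean over $i\in[n]$. Unrolling the recursion gives
\[
e_t'=\sum_{j=0}^t\sum_{k=0}^K(1-\beta_k)^{t-j}\xi_j^k.
\]
The inner sums are martingale differences in $j$. The shells of a gradient are nonnegative multiples of it, so $\sum_k\|d_{i,0}^k\|=\|\clip_\tau\nabla f_i(x_0)\|$. With Lemma~\ref{lem:basic}(c), this yields
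\[
\E\|e_t'\|^2\le\frac{4\Lambda\ell(\tau)}{b_0}+\frac1{nb_1}\sum_{j=1}^t\sum_{i=1}^n\E\Big(\sum_k(1-\beta_k)^{t-j}\|d_{i,j}^k\|\Big)^2.
\]
We sum over $t$ and apply Minkowski's inequality with $\sum_{t\ge j}(1-\beta_k)^{2(t-j)}\le1/\beta_k$. The result is
\begin{equation}\label{eq:shell}
\sum_{t=0}^{\bar t}\E\|e_t'\|^2\le(\bar t+1)\frac{4\Lambda\ell(\tau)}{b_0}+\frac1{nb_1}\sum_{j=1}^{\bar t}\sum_{i=1}^n\E\Big(\sum_k\frac{\|d_{i,j}^k\|}{\sqrt{\beta_k}}\Big)^2.
\end{equation}

For $j\ge1$, Lemma~\ref{lem:basic}(c) gives $\|d_{i,j}^k\|\le2\eta\ell(\tau_k)+\beta_k\tau_k=3\eta\ell(\tau_k)$. Thus the $k$th term of the innermost sum is at most $3\sqrt{\eta\tau_k\ell(\tau_k)}$, a bound that grows by a factor of at least $\sqrt2$ with each $k$. If $k$ is the largest index with $d_{i,j}^k\ne0$, the squared sum is therefore at most
\[
105\eta\tau_k\ell(\tau_k)\le105\eta\Gamma(\tau)\frac{\tau_k^2}{\ell(\tau_k)}.
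\]
If $k=0$, the last fraction equals $\Lambda$. Otherwise $s_i>\tau_k/2$ at $x_j$ or $x_{j-1}$, and Lemma~\ref{lem:basic}(b) bounds the fraction by $16\delta_i$ at that point. In both cases it is at most $4\Lambda(U_i(x_j)+U_i(x_{j-1}))$. Substituting into (\ref{eq:shell}) and using the induction hypothesis, we obtain
\begin{equation}\label{eq:e1}
\frac1{\bar t+1}\sum_{t=0}^{\bar t}\E\|e_t'\|^2\le\frac{4\Lambda\ell(\tau)}{b_0}+\frac{7560\eta\Lambda\Gamma(\tau)}{b_1}\le\frac{\epsilon^2}{256}.
\end{equation}
In the unsplit variant, $e_t'=0$ and (\ref{eq:e1}) is trivial.

\paragraph{The error in the excess.}
For $\|x-y\|\le\eta$, we claim that
\begin{equation}\label{eq:inc}
\|r_i(x)-r_i(y)\|^2\le4\lambda^3\Lambda\eta^2\big(w_i(x)U_i(x)+w_i(y)U_i(y)\big).
\end{equation}
The left side is zero unless $s_i>\tau$ at one of the two points, say $x$. There $w_i(x)\le4\lambda\delta_i(x)\le\lambda\Lambda U_i(x)$. The map $v\mapsto v-\clip_\tau v$ is nonexpansive, so Lemma~\ref{lem:basic}(a) gives (\ref{eq:inc}). In the unsplit variant, $w_i\le GU_i=\lambda\Lambda U_i$ everywhere, and (\ref{eq:inc}) follows in the same way.

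Let $t\le\bar t$ be a step without a full pass, and let $\tilde x$ be the point of the last full pass. At most $q-1\le R/\eta$ steps have been taken since then. Hence $w_i(x_t)$ and $w_i(x_{t-1})$ are at most $e^{\lambda R}w_i(\tilde x)$. Lemma~\ref{lem:basic}(b) also gives $np_i\ge w_i(\tilde x)/(\tau U(\tilde x))$. The increment $e_t''-e_{t-1}''$ has conditional mean zero, and its conditional second moment is at most
\[
\frac1{b_2}\sum_{i=1}^n\frac{\|r_i(x_t)-r_i(x_{t-1})\|^2}{n^2p_i}\le\frac{4\lambda^2\eta^2e^{\lambda R}\Lambda\ell(\tau)}{b_2}\,U(\tilde x)\big(U(x_t)+U(x_{t-1})\big).
\]
By the Cauchy--Schwarz inequality, $U(\tilde x)(U(x_t)+U(x_{t-1}))$ has expectation at most $162$. The error is zero at each full pass. Summing at most $R/\eta$ orthogonal increments, we obtain
\begin{equation}\label{eq:e2}
\E\|e_t''\|^2\le\frac{648\eta}{Rb_2}(\lambda R)^2e^{\lambda R}\Lambda\ell(\tau)\le\frac{648\eta n\epsilon^2}{Rb_2}\le\frac{\epsilon^2}{256}.
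\end{equation}
The middle step uses $z^2e^z\le(e^z-1)^2$ for $z\ge0$ and the definition of $R$.

In the truncated variant, Lemma~\ref{lem:basic}(b) gives $\|r_i\|\le4\lambda\delta_i$. Thus $\|e_t''\|\le\lambda\Lambda U(x_t)$, and again $\|e_t''\|_2\le9\lambda\Lambda\le\epsilon/16$.

\paragraph{Closing the induction.}
By (\ref{eq:e1}), (\ref{eq:e2}) and the Cauchy--Schwarz inequality, $\sum_{t\le\bar t}\|e_t\|_2\le(\bar t+1)\epsilon/8$. Therefore
\begin{equation}\label{eq:total}
\sum_{t=0}^{\bar t}\big(2\eta\|e_t\|_2+\eta^2L\|U(x_t)\|_2\big)\le(\bar t+1)\frac{\eta\epsilon}3\le\Delta.
\end{equation}
Summing (\ref{eq:descent}) and using $U\ge0$ and Minkowski's inequality gives $\|U(x_{\bar t+1})\|_2\le5+4\Delta/\Lambda\le9$. This completes the induction. With $\bar t=M-1$, (\ref{eq:descent}) and (\ref{eq:total}) now yield
\[
\E\|\nabla f(\hat x)\|\le\frac\Delta{M\eta}+\frac\epsilon3\le\epsilon.
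\]

\paragraph{The number of calls.}
We have $M=\cO(T)$ and $T\le\sqrt BT=\Lambda\Delta\Gamma(G)/\epsilon^3$. The shells cost at most $b_0+2Mb_1$ calls, which is within the first two terms of (\ref{eq:up}). The excess costs at most $n\lceil M/q\rceil+2Mb_2=\cO(n+T+n\Delta/(\epsilon R))$ calls. This proves (a) and (b). In (c), we have $R=(G/L)\log(1+\sqrt{n/B})\ge\sqrt n\epsilon/(2L)$, so $n\Delta/(\epsilon R)\le2\sqrt nT$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}
\begin{proof}
The lower bounds are given by Theorem~\ref{thm:low}. For $n\le B$, the upper bounds follow from Theorem~\ref{thm:up}(c).

Let $n>B$ and $L_1>0$, and take the least $\tau=2^KG$ with $\tau\ge L_0/L_1$. Then $\lambda\le2L_1$, $\ell(\tau)\le3L$ and $\Gamma(\tau)\le9L^2/G$. The first two terms of (\ref{eq:up}) are thus $\cO(B+\sqrt BT)$. Moreover,
\[
R\ge\frac1{2L_1}\log\Big(1+\sqrt{\frac n{3B}}\Big)=\Omega\Big(\frac{\log(2+n/B)}{L_1}\Big).
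\]
Theorem~\ref{thm:up}(a) gives the upper bound in (\ref{eq:main}). If $L_1\Lambda\le\epsilon/288$, Theorem~\ref{thm:up}(b) applies and gives part (b). If $L_1=0$, it applies for every sufficiently large $\tau$, with $\ell(\tau)=L$ and $\Gamma(\tau)=L^2/G$.
\end{proof}

\section{The Proof of the Result in Section~\ref{sec:sub}}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Constants in this proof may depend on $\alpha$, $\Lambda/\Delta$ and $L/\ell(0)$. Every $(\ell(0),0)$-smooth function is $\ell$-smooth, so Theorem~\ref{thm:low} gives
\begin{equation}\label{eq:base}
\comp=\Omega\big(\sqrt{\min\{n,B\}}\,T\big).
\end{equation}
For $n\le B$, this matches Theorem~\ref{thm:up}(c), because $n\le B=\cO(T)$.

Let $n\ge B$. The set defining $\tau_*$ is a closed interval that contains $G$. It is bounded because $s/\ell(s)\to\infty$.

\paragraph{The upper bound.}
Let $\kappa=144^{1/(1-\alpha)}$ and choose $\tau=2^KG\in[\kappa\tau_*,2\kappa\tau_*)$. Then
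\[
\ell(\tau)\le2\kappa\ell(\tau_*),\qquad\Gamma(\tau)\le2\kappa\Gamma(\tau_*),\qquad\lambda\le\frac{\ell(\tau_*)}{144\tau_*}.
\]
Since $\epsilon\tau_*\le\Lambda\ell(\tau_*)$, we have $\Lambda\ell(\tau_*)/\epsilon^2\le\Lambda^2\Gamma(\tau_*)/\epsilon^3$. The first two terms of (\ref{eq:up}) are therefore $\cO(\Lambda\Delta\Gamma(\tau_*)/\epsilon^3)$.

One of the two inequalities defining $\tau_*$ is an equality. If $\epsilon\tau_*=\Lambda\ell(\tau_*)$, then $\lambda\Lambda\le\epsilon/144$ and the truncated variant applies. Otherwise $n=\Lambda\ell(\tau_*)/\epsilon^2$ and $R=\Omega(\tau_*/\ell(\tau_*))$, so the last two terms of (\ref{eq:up}) obey the same bound.

\paragraph{A second lifting.}
We use the ramp $E(t)=t^p$ with $p=2/(1-\alpha)$, which satisfies $\hat E\le3p^2E^\alpha$. By Lemma~\ref{lem:chain}(c), $\|\nabla^2W\|=\cO(\sqrt m)$ and $\Phi_i\le3A$. Moreover, $\Phi_i$ and its first two derivatives are $\cO(A(\Phi_i/A)^\alpha)$.

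Let $\phi=1+\tanh$ and $\omega(z)=\int_0^zS(t)^p\,dt$, and define
\[
f_i^\pm(x,z)=W(x)+\phi(\pm z)\Phi_i(x)+A\omega(\pm z)\ge0.
\]
The mean of these $2mg$ functions is $F(x)+A(\omega(z)+\omega(-z))/2$. It has the same initial value and infimum as $F$, and its gradient norm is at least $\|\nabla F(x)\|$. A call to $f_i^\pm$ can be answered with one call to the oracle of Lemma~\ref{lem:hard}.

Put $u=|\partial_zf_i^\pm|/A=\phi'(\pm z)\Phi_i/A+\omega'(\pm z)\in[0,4]$. We claim that, for a constant $C_3\ge1$,
\begin{equation}\label{eq:sublift}
\|\nabla^2f_i^\pm\|\le C_3\big(\sqrt m+Au^\alpha\big).
\end{equation}
By symmetry, consider $f_i^+$. First, $0\le\omega''\le2p(\omega')^\alpha\le2pu^\alpha$. For $z\le1$, we have $\phi\le5\phi'$, $|\phi''|\le2\phi'$ and $\phi'\le1$. The Hessian of $\phi\Phi_i$ is then $\cO(A\phi'(\Phi_i/A)^\alpha)=\cO(Au^\alpha)$. For $z\ge1$, this Hessian is $\cO(A)$ and $u\ge\omega'=1$. This proves (\ref{eq:sublift}).

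\paragraph{Scaling.}
Fix $s\in[G,\tau_*]$ and let $b=C_4s/\ell(s)$ with a large constant $C_4\ge8C_3$. Define $N$ by (\ref{eq:scale}), and suppose for now that $N\ge1$. Take
\[
m=\bigg\lfloor\Big(\frac\Lambda{12\hat\epsilon b}\Big)^2\bigg\rfloor\ge1\qquad\text{and}\qquad g=\Big\lfloor\frac s{\hat\epsilon\sqrt m}\Big\rfloor.
\]
Since $\hat\epsilon\sqrt m\le\Lambda\ell(s)/(12s)\le s$, we have $g\ge1$ and $\hat\epsilon A\in[s/2,s]$. Also $mg=\Theta(\Lambda\ell(s)/\epsilon^2)$ and $2mg\le\Lambda\ell(s)/\epsilon^2\le n$.

The scaled component $\tilde f=\hat\epsilon b\,f_i^\pm(\cdot/b)$ has gradient norm at least $\hat\epsilon Au\ge su/4$. Since $u/4\le1$, this gives $\ell(\|\nabla\tilde f\|)\ge(u/4)^\alpha\ell(s)\ge u^\alpha\ell(s)/4$. Using (\ref{eq:sublift}) and $b^2\ge C_4^2G^2/L^2=C_4^2\Lambda/L$, we obtain
\[
\|\nabla^2\tilde f\|\le\frac{C_3L}{12C_4^2}+\frac{C_3}{C_4}\ell(s)u^\alpha\le\frac{\ell(0)}2+\frac{\ell(\|\nabla\tilde f\|)}2
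\]
for large $C_4$. Thus the components are $\ell$-smooth, and they satisfy (\ref{eq:gaps}) by (\ref{eq:scale}). Lemma~\ref{lem:hard} and padding give
\begin{equation}\label{eq:level}
\comp=\Omega(Nmg)=\Omega\Big(\frac{\Lambda\Delta}{\epsilon^3}\cdot\frac{\ell(s)^2}s\Big).
\end{equation}

\paragraph{The choice of $s$.}
Let $s_*$ maximize $\ell(s)^2/s$ on $[G,\tau_*]$, and let $\theta\in(0,1)$ be a small constant. If $\theta s_*<G$, then $\Gamma(\tau_*)\le L^2/(\theta G)$, and (\ref{eq:base}) is the required bound.

Otherwise take $s=\theta s_*$, so that $\ell(s)\ge\theta^\alpha\ell(s_*)$. Then $s/\ell(s)\le\theta^{1-\alpha}\Lambda/\epsilon$, which ensures $N\ge1$ for small $\theta$. Moreover, $\ell(s)^2/s\ge\theta\Gamma(\tau_*)$, so (\ref{eq:level}) completes the proof.
\end{proof}

\end{document}
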